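\documentclass[a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}[1]{\mathcal{E}\left\{#1\right\}}
\newcommand{\Tr}[1]{\mathrm{Tr}\{#1\}}
\newcommand{\Real}[1]{\mathrm{Re}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\bs{a}}
\newcommand{\vv}{\bs{v}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\A}{\bs{A}}
\newcommand{\F}{\bs{F}}
\newcommand{\mH}{\bs{H}}
\newcommand{\I}{\bs{I}}
\newcommand{\vtheta}{\bs{\theta}}
\newcommand{\vmu}{\bs{\mu}}
\newcommand{\mSigma}{\bs{\Sigma}}
\newcommand{\iSigma}{\mSigma^{-1}}
\newcommand{\meanterm}{\Real{\frac{\partial \vmu_{t}^{H}}{\partial \theta_{j}} \iSigma \frac{\partial \vmu_{t}}{\partial \theta_{k}}}}
\newcommand{\onetrace}{\Tr{\iSigma \mSigma_{j} \iSigma \mSigma_{k}}}
\newcommand{\twotraces}{\Tr{\iSigma \mSigma_{j}} \Tr{\iSigma \mSigma_{k}}}

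\begin{document}
\title{On obtaining the Fisher information matrix of elliptically contoured distributions by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Besson and Abramovich expressed the Fisher information matrix (FIM) of complex elliptically contoured (EC) data in closed form, thereby generalizing the Slepian-Bangs formula. This letter gives a simpler proof of their result. We complete a square, change variables in one integral and expand to second order. The first-order coefficient leads to the mean of the score and the second-order coefficient to the whole FIM. Location and scatter are handled together, no cross terms have to be examined, and no Gaussian or spherical moment formula is assumed. Both matrix-variate models of Besson and Abramovich are covered, for an arbitrary joint parameterization of location and scatter.
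\end{abstract}

\section{Introduction}
Computing a Cram\'{e}r-Rao bound mostly amounts to computing a Fisher information matrix (FIM). For snapshots $\x_{1},\ldots,\x_{T} \in \mathbb{C}^{M}$ whose log-likelihood $L$ depends on $\vtheta \in \mathbb{R}^{p}$, this is the matrix with entries $\F(j,k)=\E{(\partial L/\partial \theta_{j})(\partial L/\partial \theta_{k})}$. If the snapshots are independent and circular Gaussian, with means $\vmu_{t}(\vtheta)$ and covariance matrix $\mSigma(\vtheta)$, it is given by the Slepian-Bangs formula \cite{Slepian54,Bangs71}
\begin{equation}\label{SB}
\F(j,k) = 2 \sum_{t=1}^{T} \meanterm + T\, \onetrace ,
\end{equation}
in which $\mSigma_{j}=\partial \mSigma/\partial \theta_{j}$. Besson and Abramovich \cite{Besson13} generalized \eqref{SB} to elliptically contoured (EC) distributions. Related expressions are due to Mitchell \cite{Mitchell89} for real data and to Greco and Gini \cite{Greco13} for the complex scatter matrix.

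The proof in \cite{Besson13} multiplies out two scores and evaluates three kinds of terms. These call for the moments of orders two, three and four of a uniform vector on the sphere, and the last two are deduced from the moments of an auxiliary Gaussian vector. The calculation is then carried out again for a second data model. Abeida and Delmas \cite{Abeida19} follow the same steps for non-circular data. Bouchard \emph{et al.} \cite{Bouchard23} treat centered data through the Hessian of $L$, which takes a second derivative of the density generator, and they quote the fourth-order moment from \cite{Besson13}.

In this letter, all these moment calculations are replaced by one affine change of variables, equation \eqref{key} below. The device has relatives elsewhere. With an exponential integrand, it is the classical way to find the generating function of a Gaussian quadratic form \cite{Turin60}. That the integral of a function of a homogeneous form depends on that function only through a constant factor is the ``action independence'' of Morozov and Shakirov \cite{Morozov09}. Lasserre \cite{Lasserre11} extended this property and related moments to derivatives with respect to the coefficients of the form. Ohara and Eguchi \cite{Ohara13} studied elliptical models through Hessians of functions of a determinant. What we add is the observation that, with a linear term included and the integrand left arbitrary, this one identity yields the complete formula of \cite{Besson13}. We are not aware of an earlier derivation along these lines.

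\section{A short reminder on EC distributions}
We recall only what is used later; see \cite{Ollila12} for a survey. An EC vector $\x \in \mathbb{C}^{N}$ with location $\vmu$, positive definite scatter matrix $\mSigma$ and density generator $g \geq 0$ has the density
\begin{equation}\label{pdf}
p(\x) = C_{N,g}\, |\mSigma|^{-1} g(Q), \qquad Q = (\x-\vmu)^{H} \iSigma (\x-\vmu).
\end{equation}
The whitened vector $\z=\mSigma^{-1/2}(\x-\vmu)$ satisfies $Q=\|\z\|^{2}$ and has density $C_{N,g}\,g(\|\z\|^{2})$. By polar coordinates, $Q$ has density $\delta^{-1} q^{N-1} g(q)$, where $\delta=\int_{0}^{\infty} q^{N-1} g(q)\,dq<\infty$, and conditioning on $Q=q$ amounts to averaging over the sphere $\|\z\|^{2}=q$.

We work under the conditions implicit in \cite{Besson13}. The location and the scatter matrix are differentiable functions of $\vtheta$, and they may share parameters. The generator is fixed and locally absolutely continuous on $(0,\infty)$, as is the case when it is continuously differentiable. We put $\phi=g'/g$ where $g>0$ and $\phi=0$ elsewhere; since the zeros of $g$ are minima, $g'=\phi g$ almost everywhere. Finally, the two constants that enter the result,
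\begin{equation}\label{constants}
\alpha_{N} = \frac{\E{Q \phi^{2}(Q)}}{N}, \qquad \beta_{N} = \frac{\E{Q^{2} \phi^{2}(Q)}}{N(N+1)},
\end{equation}
are finite. The vector $\x$ need not have any moments.

Two models for $T$ snapshots are considered in \cite{Besson13}, and we keep their names:
\begin{enumerate}
\item in the EMS model, the $\x_{t}$ are independent and $\x_{t}$ obeys \eqref{pdf} with $N=M$, location $\vmu_{t}$ and scatter matrix $\mSigma$;
\item in the EVS model, the vector obtained by stacking the $\x_{t}$ obeys \eqref{pdf} with $N=MT$, the stacked $\vmu_{t}$ as location, and scatter matrix $\I_{T} \otimes \mSigma$.
\end{enumerate}

\section{The FIM in the EMS model}
We begin with a single vector distributed as in \eqref{pdf}. A real symmetric matrix is determined by its quadratic form, so we fix $\vv \in \mathbb{R}^{p}$, write a dot for $\sum_{j} v_{j}\, \partial/\partial \theta_{j}$, and look for $\vv^{T}\F\vv=\mathcal{E}\{\dot{L}^{2}\}$. Let
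\begin{equation*}
\va = \mSigma^{-1/2} \dot{\vmu}, \quad \mH = \mSigma^{-1/2} \dot{\mSigma} \mSigma^{-1/2}, \quad \tau = \Tr{\mH}, \quad \kappa = \tau^{2} + \Tr{\mH^{2}}.
\end{equation*}
The derivative of the logarithm of \eqref{pdf} is the score
\begin{equation}\label{score}
\dot{L} = -\tau - \phi(Q) D, \qquad D = -\dot{Q} = 2\,\Real{\va^{H}\z} + \z^{H} \mH \z .
\end{equation}
All we need, therefore, is the conditional mean of $D$ and of $D^{2}$ given $Q$.

Both come from completing a square. For small real $\eps$, the matrix $\A=\I_{N}+\eps\mH$ is positive definite and
\begin{equation*}
Q + \eps D = \big\| \A^{1/2}\z + \eps \A^{-1/2}\va \big\|^{2} - \eps^{2} \va^{H}\A^{-1}\va .
\end{equation*}
Let $f$ be any smooth function on $\mathbb{R}$ that vanishes for large positive arguments, and let $\int$ stand for Lebesgue integration over $\z \in \mathbb{C}^{N}$. Take the vector inside the norm as the new variable. The real Jacobian of this map is $|\A^{1/2}|^{2}=|\A|$, so
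\begin{equation}\label{key}
\boxed{\; \int f(Q+\eps D) = |\A|^{-1} \int f\big(Q - \eps^{2} \va^{H}\A^{-1}\va\big). \;}
\end{equation}
For small $\eps$, both integrands are smooth and vanish outside a fixed ball, so they may be expanded under the integral sign. Moreover, $\log|\A| = \eps\tau - \frac{1}{2}\eps^{2}\Tr{\mH^{2}} + O(\eps^{3})$, whence $|\A|^{-1} = 1 - \eps\tau + \frac{1}{2}\eps^{2}\kappa + O(\eps^{3})$. Equating the coefficients of $\eps$ and of $\eps^{2}/2$ in \eqref{key} gives
\begin{subequations}\label{coefficients}
\begin{align}
\int f'(Q)\, D &= -\tau \int f(Q), \label{first}\\
\int f''(Q)\, D^{2} &= \kappa \int f(Q) - 2\|\va\|^{2} \int f'(Q). \label{second}
\end{align}
\end{subequations}
These identities hold for every vector $\va$ and every Hermitian $\mH$. In particular, for $\va=\bs{0}$ and $\mH=\I_{N}$ we have $D=Q$, $\tau=N$, $\kappa=N(N+1)$, and they read
\begin{equation*}
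\int f(Q) = -\int f'(Q) \frac{Q}{N} = \int f''(Q) \frac{Q^{2}}{N(N+1)} .
\end{equation*}
The first of these equalities, applied to $f'$, also gives $\int f'(Q) = -\int f''(Q)\,Q/N$. Substituting in the right-hand sides of \eqref{coefficients}, we get
\begin{equation*}
\int f'(Q) \left[ D - \frac{\tau Q}{N} \right] = 0, \qquad
\int f''(Q) \left[ D^{2} - \frac{2\|\va\|^{2} Q}{N} - \frac{\kappa Q^{2}}{N(N+1)} \right] = 0 .
\end{equation*}
Any smooth bump function can serve as $f'$, or as $f''$: integrate it once, or twice, from $+\infty$. Letting the bump concentrate at a point $q>0$ shows that each bracket, being continuous in $\z$, has zero average on the sphere $\|\z\|^{2}=q$. In other words,
\begin{equation}\label{conditional}
\E{D \mid Q} = \frac{\tau Q}{N}, \qquad
\E{D^{2} \mid Q} = \frac{2\|\va\|^{2} Q}{N} + \frac{\kappa Q^{2}}{N(N+1)} .
\end{equation}
It follows at once that $\E{\phi^{2}(Q) D^{2}} = 2\alpha_{N}\|\va\|^{2} + \beta_{N}\kappa$, which is finite.

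Next we check that the score has zero mean, by the same integration by parts as in \cite{Besson13}:
\begin{equation*}
\E{N + Q\phi(Q)} = \delta^{-1} \int_{0}^{\infty} \big( q^{N} g(q) \big)'\, dq = 0 .
\end{equation*}
Indeed, the integral converges absolutely because $\beta_{N}<\infty$. Hence $q^{N}g(q)$ has limits at $0$ and at $\infty$, and both are zero since $q^{N-1}g(q)$ is integrable. By \eqref{conditional}, $\E{\phi(Q)D}=-\tau$. Returning to \eqref{score}, we conclude that $\mathcal{E}\{\dot{L}\}=0$ and
\begin{equation}\label{single}
\mathcal{E}\{\dot{L}^{2}\} = \E{\phi^{2}(Q)D^{2}} - \tau^{2}
= 2\alpha_{N}\|\va\|^{2} + \beta_{N}\Tr{\mH^{2}} + (\beta_{N}-1)\tau^{2} .
\end{equation}

In the EMS model, the scores of the $T$ snapshots are independent with zero mean, so their contributions \eqref{single}, taken with $N=M$, add up. Since $\|\va\|^{2}=\dot{\vmu}^{H}\iSigma\dot{\vmu}$, $\tau=\Tr{\iSigma\dot{\mSigma}}$ and $\Tr{\mH^{2}}=\Tr{(\iSigma\dot{\mSigma})^{2}}$, reading off the symmetric matrix of this quadratic form in $\vv$ proves \textbf{the Besson-Abramovich formula for EMS distributions}:
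\begin{align}\label{EMS}
\F(j,k) &= 2\alpha_{M} \sum_{t=1}^{T} \meanterm + T\beta_{M}\, \onetrace \nonumber \\
&\quad + T(\beta_{M}-1)\, \twotraces .
\end{align}

The proof shows where each part of \eqref{EMS} comes from. The location term is the constant left over when the square is completed. The traces multiplying $\beta_{M}$ form the second derivative of the inverse Jacobian, and $M(M+1)$ is the value of that derivative for a dilation. No term mixes $\va$ with $\mH$ because, on the right of \eqref{key}, they first meet at order $\eps^{3}$.

Real data in $\mathbb{R}^{n}$ require no new argument. The determinants in \eqref{pdf} and \eqref{key} then have exponent $-1/2$, so \eqref{single} and \eqref{EMS} hold with every trace halved and with $n/2$ in place of $N$ in \eqref{constants}.

As an illustration, we recover the two examples of \cite{Besson13}. For Gaussian data, $g(q)=e^{-q}$, $\phi=-1$, and $Q$ is a gamma variable of shape $M$. Thus $\alpha_{M}=\beta_{M}=1$ and \eqref{EMS} becomes \eqref{SB}, which was not used in the proof. For Student data, $g(q)=(1+q/d)^{-(d+M)}$ and $B=Q/(d+Q)$ has the beta distribution with parameters $(M,d)$. Since $Q\phi^{2}(Q)=(d+M)^{2}B(1-B)/d$ and $Q^{2}\phi^{2}(Q)=(d+M)^{2}B^{2}$, we find
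\begin{equation*}
\alpha_{M}=\beta_{M}=\frac{d+M}{d+M+1}.
\end{equation*}

\section{The FIM in the EVS model}
Here the data form a single EC vector of dimension $MT$, so the score has zero mean and \eqref{single} applies as it stands. The vector $\va$ is the stack of the $\mSigma^{-1/2}\dot{\vmu}_{t}$, and $\mH=\I_{T}\otimes(\mSigma^{-1/2}\dot{\mSigma}\mSigma^{-1/2})$. Consequently,
\begin{equation*}
\|\va\|^{2}=\sum_{t=1}^{T}\dot{\vmu}_{t}^{H}\iSigma\dot{\vmu}_{t}, \quad
\tau = T\,\Tr{\iSigma\dot{\mSigma}}, \quad
\Tr{\mH^{2}} = T\,\Tr{(\iSigma\dot{\mSigma})^{2}},
\end{equation*}
which proves \textbf{the Besson-Abramovich formula for EVS distributions}:
\begin{align}\label{EVS}
\F(j,k) &= 2\alpha_{MT} \sum_{t=1}^{T} \meanterm + T\beta_{MT}\, \onetrace \nonumber \\
&\quad + T^{2}(\beta_{MT}-1)\, \twotraces .
\end{align}
The constants are those of \eqref{constants} with $N=MT$ and $Q=\sum_{t}(\x_{t}-\vmu_{t})^{H}\iSigma(\x_{t}-\vmu_{t})$. Both equal one for Gaussian data, which gives \eqref{SB} once more.

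\section{Conclusion}
Once the constants \eqref{constants} are written out, \eqref{EMS} and \eqref{EVS} are exactly the two formulas of \cite{Besson13}. We obtained both from the second-order expansion of the change of variables \eqref{key}. This takes the place of the term-by-term evaluation of the product of scores and of the Gaussian moment identities on which that evaluation rests. The same argument serves for complex and real data, and the Slepian-Bangs formula comes out as a special case.

\end{document}
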